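# Sharp expansion rates for Markovian stochastic approximation with expanding projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expanding projections stabilise stochastic approximation with Markovian noise if the kernels do not lose ergodicity too quickly along the projection sets. Andrieu and Vihola [*Bernoulli* **20** (2014) 545–585] express this requirement through convergent series. Under a strict drift, we show that one explicit quantity need only vanish on average along a subsequence. For bounded fields with Hölder or discontinuous kernels, this determines how fast the relaxation time may grow, and the condition is necessary and sufficient when the mean step size is of order $n^{-\eta}$ with $\eta<1$. For discontinuous kernels, the supremum of the attainable growth exponents rises from $1/3$ to $1$. Under a spectral gap and further regularity, an injective projection rule raises the critical exponent to $\eta$ for almost every starting point. This exponent is also optimal.

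*Keywords:* controlled Markov chain; expanding projections; relative entropy; stability; stochastic approximation

## 1. Introduction

Let $\{P_\theta\}$ be Markov kernels on a measurable space $\mathsf X$, indexed by $\theta\in\Theta\subset\mathbb R^d$, with invariant distributions $\pi_\theta$. Stochastic approximation looks for a root of the mean field
$$h(\theta):=\int H(\theta,x)\,\pi_\theta(\mathrm dx)$$
by alternating one move of $P_\theta$ with one small move of $\theta$ in the direction $H$. The parameter can enter a region where $P_\theta$ mixes too slowly to average $H$, and it may then never return [19, Section 6.3].

A fixed projection set prevents this, but it has to contain the unknown root. Adaptive truncations [2, 9] need no such knowledge, but they restart both the parameter and the chain. A third remedy lets the projection set grow with time. It is due to Andradóttir [1] and was developed for Markovian noise by Andrieu and Vihola [4].

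**Algorithm 1.1.** Let $\mathcal R_0\subset\mathcal R_1\subset\cdots\subset\Theta$ be Borel sets and let $(\theta_0,X_0)\in\mathcal R_0\times\mathsf X$. For $i\ge0$,
$$X_{i+1}\mid\mathcal F_i\sim P_{\theta_i}(X_i,\cdot),\qquad \theta^*_{i+1}=\theta_i+\Gamma_{i+1}H(\theta_i,X_{i+1}).$$
Set $\theta_{i+1}=\theta^*_{i+1}$ if this point is in $\mathcal R_{i+1}$. Otherwise set $\theta_{i+1}=\theta^{\rm proj}_{i+1}$, an $\mathcal F_{i+1}$-measurable point of $\mathcal R_{i+1}$. Here $\mathcal F_i$ is the history up to time $i$.

We use the step sizes for which [4] gives explicit conditions:
$$\Gamma_i=\gamma_i\mathbb I\{U_i\le p_i\},\qquad \gamma_i=c_\gamma i^{-\eta_\gamma},\qquad p_i=1\wedge c_pi^{-\eta_p}.$$
The variable $U_i$ is uniform on $[0,1]$ and independent of $(\mathcal F_{i-1},X_i)$. The exponents satisfy $\eta_\gamma>0$, $\eta_p\ge0$ and $\eta:=\eta_\gamma+\eta_p\le1$. Deterministic steps correspond to $p_i\equiv1$.

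The question is how fast the sets may expand. Let $T_n$ bound the relaxation time of the kernels on $\mathcal R_n$. For illustration, suppose that $T_n\asymp n^a$, that $H$ is bounded and Lipschitz, and that the other constants do not grow. Stability is then guaranteed in the following ranges.

| Kernels and steps | Andrieu and Vihola [4] | Theorem 3.8 |
|---|---|---|
| $\beta$-Hölder kernels, deterministic steps | $a<\frac{(1+\beta)\eta-1}{2}$ | $a<\frac{\beta\eta}{1+\beta}$ |
| Arbitrary kernels, random steps | $a<\min\{\eta_\gamma+2\eta_p-1,\ \eta_\gamma+\frac{\eta_p-1}{2}\}$ | $a<\eta_p$ |

Stability can fail at both new endpoints. In the second row the earlier bound never exceeds $1/3$, whereas $\eta_p$ can be arbitrarily close to $1$. For the values $\eta_\gamma=\eta_p=0.35$ used in the experiment of [4], the bound moves from $0.025$ to $0.35$.

Our main result, Theorem 3.3, allows unbounded fields, growing constants and a vanishing drift. Under one mild assumption on a level set, it contains the stability statement obtained by combining Theorem 2.8 of [4] with Proposition 3.17 or 3.19 there. We do not improve Theorem 2.5 of [4], in which the drift need not be strict. Our second result, Theorem 3.11, shows that the threshold depends on the projection rule. Under additional hypotheses, an injective rule allows every $a<\eta$, with deterministic steps and no continuity of the kernels.

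We combine tightness with a lock-in estimate, as do Borkar [6], Kamal [10] and, for Markovian noise, Karmakar and Bhatnagar [11]. The tightness test in [11] and the recurrence results in [3] impose a drift on the individual updates. Here it is imposed on $h$ only. The stability results in [7, 14] use ergodicity bounds that do not deteriorate with $\theta$, as does the treatment of rare updates in [13]. Comparison with a frozen kernel is standard; see [18] and, recently, [15]. Our entropy argument uses an inequality of the type in Miclo [16]. Averaging for most initial conditions goes back to Anosov; see [12].

Section 2 gives an abstract criterion, and Section 3 verifies it. Section 4 deduces convergence. Section 5 constructs the examples that prove sharpness. Two auxiliary proofs are in the appendices.

## 2. A general stability criterion

We assume that $\Theta$ is convex and contains all the points $\theta_i^*$, and that $H$, $P_\theta$ and $\pi_\theta$ are jointly measurable. Write
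$$\hat\Theta:=\bigcup_i\mathcal R_i,\qquad \bar H:=H-h,\qquad \bar\gamma_i:=\gamma_ip_i,\qquad t_n:=\sum_{i=1}^n\bar\gamma_i .$$
The constants $C$ and $c>0$ may change from line to line. They may depend on the problem, the initial law and fixed levels, but not on time. For a Lyapunov function $w$, put $\mathcal W_M:=\{w\le M\}$. Initial laws are assumed to satisfy $\mathbb Ew(\theta_0)<\infty$.

**Condition 2.1.** There are a function $w:\Theta\to[0,\infty)$ with Lipschitz gradient, levels $0\le M_0<M_1$, a non-decreasing sequence $G_n\ge1$ and a non-increasing sequence $\delta_n\in(0,1]$ such that

(i) $|\nabla w|\le G_n$ on $\mathcal R_n$, and $w(\theta_i)\le w(\theta_i^*)$ for $i\ge1$;

(ii) $\langle\nabla w,h\rangle\le-\delta_n$ on $\mathcal R_n\setminus\mathcal W_{M_0}$, and $\sum_n\bar\gamma_n\delta_n=\infty$;

(iii) $\nabla w$ is bounded on $\mathcal W_{M_1}$, and $\mathcal K:=\mathcal W_{M_1}\cap\hat\Theta\subset\mathcal R_{i_0}$ for some $i_0$.

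**Remark 2.2.** Items (i) and (ii) follow from Conditions 2.1 and 2.7 of [4]. Item (iii) is the additional assumption mentioned in the introduction. It holds whenever $\mathcal W_{M_1}$ is compact and covered by the interiors of the sets $\mathcal R_i$.

We call the algorithm *stable* if $\limsup_nw(\theta_n)\le M_0$ almost surely. This is the conclusion of [4, Theorem 2.8].

For $M_0\le M<M'<M_1$, choose a smooth convex function $\psi$ that vanishes on $[0,M]$ and has $\psi'=1$ on $[M',\infty)$. Put $\varphi_{M,M'}:=\psi\circ w$. Then $\psi(M')>0$. By (iii), both $\psi'\circ w$ and $\nabla\varphi_{M,M'}$ are Lipschitz.

**Condition 2.3.** There are events $B_n\in\mathcal F_n$ such that the following hold whenever $M_0<M<M'<M_1$.

(i) With $\varphi=\varphi_{M_0,M}$, the numbers
$$\Lambda_i:=\bigl|\mathbb E\langle\nabla\varphi(\theta_i),\bar H(\theta_i,X_{i+1})\rangle\bigr|+\gamma_{i+1}\mathbb E|H(\theta_i,X_{i+1})|^2+\mathbb P(B_i^c)$$
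are finite, and $\liminf_n\bigl(\sum_{i=1}^n\bar\gamma_i\Lambda_i\bigr)/\bigl(\sum_{i=1}^n\bar\gamma_i\delta_i\bigr)=0$.

(ii) $\lim_n\mathbb P\bigl(B_n,\ \theta_n\in\mathcal W_M,\ \sup_{i>n}w(\theta_i)>M'\bigr)=0$.

Item (i) concerns the growing sets but involves only expectations. Item (ii) concerns whole trajectories, but only until they leave a fixed set.

**Theorem 2.4.** *Under Conditions 2.1 and 2.3, the algorithm is stable.*

*Proof.* Fix $M,M'$ and $\varphi$ as in Condition 2.3. Since $\varphi(\theta_{i+1})\le\varphi(\theta_{i+1}^*)$, Taylor's formula gives
$$\mathbb E\varphi(\theta_{i+1})-\mathbb E\varphi(\theta_i)\le\bar\gamma_{i+1}\bigl[-\delta_i\mathbb P(\theta_i\notin\mathcal W_M)+C\Lambda_i\bigr].$$
Let $q_i:=\mathbb P(B_i^c\cup\{\theta_i\notin\mathcal W_M\})$. Summing, and using $\varphi\ge0$, $\delta_i\le1$ and $\bar\gamma_{i+1}\asymp\bar\gamma_i$, we obtain
$$\sum_{i=1}^n\bar\gamma_i\delta_iq_i\le C+C\sum_{i=1}^n\bar\gamma_i\Lambda_i .$$
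Hence $\liminf_nq_n=0$. By Condition 2.3(ii),
$$\limsup_n\mathbb P\Bigl(B_n,\ \sup_{i\ge n}w(\theta_i)\le M'\Bigr)=1.\tag{2.1}$$
Thus $\limsup_nw(\theta_n)\le M'$ almost surely. Let $M'\downarrow M_0$. ∎

## 3. Verifying the noise conditions

### 3.1. Geometrically ergodic kernels

For a measurable $V:\mathsf X\to[1,\infty)$, let $\|f\|_V:=\sup_x|f(x)|/V(x)$. The same symbol denotes the induced operator norm.

**Condition 3.1.** The projections satisfy $|\theta_{i+1}-\theta_i|\le|\theta_{i+1}^*-\theta_i|$. There are non-decreasing sequences $A_n,v_n,K_n,T_n\ge1$ and concave non-decreasing functions $\omega_n$ on $[0,\infty)$, with $\omega_n(r)\ge r$, such that for all $\theta,\theta'\in\mathcal R_n$:

(i) $\|H(\theta,\cdot)\|_V\le A_n$;

(ii) $\mathbb EV^2(X_j)\le v_n^2$ for $j\le n+1$;

(iii) $\|P_\theta^k-\pi_\theta\|_V\le K_ne^{-k/T_n}$ for $k\ge0$;

(iv) $K_nT_n\|P_\theta-P_{\theta'}\|_V+A_n^{-1}\|H(\theta,\cdot)-H(\theta',\cdot)\|_V\le\omega_n(|\theta-\theta'|)$.

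We allow $\omega_n\equiv\infty$, which makes (iv) void. The next condition concerns only the fixed set $\mathcal K$.

**Condition 3.2.** There are $q\ge2$ and $\rho<1$ such that
$$\sum_ip_i\gamma_i^{1+q/2}<\infty,\qquad \sup_{\theta\in\mathcal K}\|P_\theta^k-\pi_\theta\|_{V^q}\le C\rho^k\quad(k\ge0).$$
If $\eta_p=0$, then in addition $\theta\mapsto H(\theta,\cdot)$ is uniformly continuous on $\mathcal K$ in the $V$-norm, and $\theta\mapsto P_\theta$ is uniformly continuous on $\mathcal K$ in the $V$- and $V^q$-norms.

The distance travelled by the parameter in one relaxation time is at most of order
$$r_n:=A_nv_n\gamma_n(1+p_nT_n).$$
The quantity that governs stability is
$$\kappa_n:=G_nA_nK_nv_n\min\{1,\ p_nT_n,\ \omega_n(r_n)\}+\gamma_nA_n^2v_n^2 .$$

**Theorem 3.3.** *Assume Conditions 2.1, 3.1 and 3.2. The algorithm is stable if*
$$\liminf_{n\to\infty}\frac{\sum_{i=1}^n\bar\gamma_i\kappa_i}{\sum_{i=1}^n\bar\gamma_i\delta_i}=0.\tag{3.1}$$
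*In particular, $\kappa_n=o(\delta_n)$ is sufficient.*

The proof uses two propositions. The first bounds the bias at a single time.

**Proposition 3.4.** *Assume Conditions 2.1 and 3.1, and let $\varphi=\varphi_{M_0,M}$. Then, for $n\ge1$,*
$$\bigl|\mathbb E\langle\nabla\varphi(\theta_n),\bar H(\theta_n,X_{n+1})\rangle\bigr|\le CG_nA_nK_nv_n\min\{1,p_nT_n,\omega_n(r_n)\}.$$

*Proof.* Drop the index $n$ from the constants and put $B:=GAKv$. For $\theta\in\mathcal R_n$, define
$$f_\theta:=\langle\nabla\varphi(\theta),H(\theta,\cdot)\rangle,\qquad e_{\theta,k}:=(P_\theta^k-\pi_\theta)f_\theta .$$
We must bound $|\mathbb Ee_{\theta_n,1}(X_n)|$. By Condition 3.1,
$$\|e_{\theta,k}\|_V\le GAKe^{-k/T},\qquad |\mathbb Ee_{\theta_j,k}(X_j)|\le Be^{-k/T}\quad(j\le n).\tag{3.2}$$
This gives the bound $B$. Since $\bar\gamma_n\ge c/n$ and $\omega(r)\ge r\ge\bar\gamma_nT$,
$$T/n\le C\min\{pT,\omega(r)\}.\tag{3.3}$$
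We may therefore assume that $T<n/4$.

*The bound $CBpT$.* For $1\le j\le n$,
$$\mathbb Ee_{\theta_j,k}(X_j)-\mathbb Ee_{\theta_{j-1},k+1}(X_{j-1})=\mathbb E\bigl[(e_{\theta_j,k}-e_{\theta_{j-1},k})(X_j)\bigr].$$
The last integrand vanishes if $\Gamma_j=0$, and $\Gamma_j$ is independent of $X_j$. The difference is therefore at most $2p_jBe^{-k/T}$ in absolute value. Sum over $1\le k\le n/2$ with $j=n-k+1$. By (3.2), the result is at most $CB(pT+e^{-n/(2T)})$, and (3.3) absorbs the exponential.

*The bound $CB\omega(r)$.* We now go back in blocks of length $\ell:=\lceil T\rceil$. For $\theta,\theta'\in\mathcal R_n$ we have $\|f_\theta-f_{\theta'}\|_V\le CGA\,\omega(|\theta-\theta'|)$. Lemma A.1 and Condition 3.1(iv) then give
$$\begin{aligned}\|e_{\theta,k}-e_{\theta',k}\|_V&\le CGAK(1+k/T)e^{-k/T}\omega(|\theta-\theta'|),\\ \|(P_\theta-P_{\theta'})e_{\theta',k}\|_V&\le GAT^{-1}e^{-k/T}\omega(|\theta-\theta'|).\end{aligned}\tag{3.4}$$

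Let $n/2\le l\le m\le n$ with $m-l\le\ell$. The variables $(\Gamma_j-\bar\gamma_j)V(X_j)$ are martingale differences, so
$$\|\theta_m-\theta_l\|_{L^2}\le A\Bigl\|\sum_{j=l+1}^m\Gamma_jV(X_j)\Bigr\|_{L^2}\le CAv\gamma_n\bigl(\ell p+\sqrt{\ell p}\bigr)\le Cr .$$
Concavity gives $\omega(y)\le(1+y/r)\omega(r)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bigl[\omega(|\theta_m-\theta_l|)V(X_m)\bigr]\le Cv\,\omega(r).\tag{3.5}$$

For $n/2\le j-\ell<j\le n$, put $\vartheta:=\theta_{j-\ell}$. Then
$$\begin{aligned}\mathbb Ee_{\theta_j,k}(X_j)-\mathbb Ee_{\vartheta,k+\ell}(X_{j-\ell})={}&\mathbb E\bigl[(e_{\theta_j,k}-e_{\vartheta,k})(X_j)\bigr]\\&+\sum_{i=1}^{\ell}\mathbb E\bigl[(P_{\theta_{j-i}}-P_\vartheta)e_{\vartheta,k+i-1}(X_{j-i})\bigr].\end{aligned}$$
By (3.4) and (3.5), this is at most $CB\omega(r)(1+k/T)e^{-k/T}$ in absolute value. Take $j=n-m\ell$ and $k=m\ell+1$, and sum over $0\le m<\lfloor n/(2\ell)\rfloor$. The sum is at most $CB\omega(r)$. By (3.2) and (3.3), the remaining term is at most $Be^{-n/(4T)}\le CB\omega(r)$. ∎

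The second proposition, proved in Appendix B, averages the noise inside $\mathcal K$. For a weight $W$, call a measurable family $(f_\theta)_{\theta\in\mathcal K}$ *$W$-regular* if it is bounded in the $W$-norm and, when $\eta_p=0$, uniformly continuous in that norm. Put
$$B_n:=\{\gamma_nV^2(X_n)\le1\},\qquad \sigma_n:=\inf\{i>n:\theta_i\notin\mathcal K\}.$$

**Proposition 3.5.** *Assume Conditions 2.1, 3.1 and 3.2. Let $(f_\theta)$ be $V$-regular and let $\varepsilon_0>0$. There is a deterministic sequence $o_n\to0$ with the following property. On $B_n\cap\{\theta_n\in\mathcal K\}$, with probability at least $1-o_n$ given $\mathcal F_n$, all integers $n\le l<m\le\sigma_n$ satisfy*
$$\Bigl|\sum_{i=l}^{m-1}\bigl[\Gamma_{i+1}f_{\theta_i}(X_{i+1})-\bar\gamma_{i+1}\pi_{\theta_i}(f_{\theta_i})\bigr]\Bigr|+\sum_{i=l}^{m-1}\Gamma_{i+1}^2V^2(X_{i+1})\le\varepsilon_0(1+t_m-t_l).\tag{3.6}$$

*Proof of Theorem 3.3.* Proposition 3.4 and the bound $\mathbb P(B_n^c)\le\gamma_nv_n^2$ give $\Lambda_n\le C\kappa_n$. This proves Condition 2.3(i).

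For (ii), take $f_\theta=\langle\nabla w(\theta),H(\theta,\cdot)\rangle$. Suppose that (3.6) holds, that $\theta_n\in\mathcal W_M$, and that $m>n$ is the first later time with $w(\theta_m)>M'$. Let $l<m$ be the last time with $\theta_l\in\mathcal W_M$. Then $\theta_i\in\mathcal K\setminus\mathcal W_{M_0}$ for $l<i<m$. Taylor's formula yields
$$M'-M\le w(\theta_m)-w(\theta_l)\le C\bar\gamma_n-\delta_{i_0}(t_m-t_l)+C\varepsilon_0(1+t_m-t_l).\tag{3.7}$$
This is impossible for small $\varepsilon_0$ and large $n$. Proposition 3.5 thus gives Condition 2.3(ii), and Theorem 2.4 applies. ∎

### 3.2. Comparison with the summability conditions

**Corollary 3.6.** *Assume Conditions 2.1 and 2.7 of [4], the projection assumption of [4, Theorem 3.3], and our Condition 2.1(iii). Assume also the hypotheses of either [4, Proposition 3.17], with Hölder exponents at most one, or [4, Proposition 3.19]. Then the hypotheses of Theorem 3.3 hold from every starting point, with $\sum_n\bar\gamma_n\kappa_n<\infty$.*

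*Proof.* We use the exponents of [4] and write $\xi$ for their $\xi_{n+1}$. Take $q=2$, and let our $V$ be their $V^{\beta_H}$. Up to constant factors, we can take
$$G=\xi^{\alpha_w},\quad A=\xi^{\alpha_H},\quad v=\xi^{\beta_H\alpha_V},\quad K=\xi^{\alpha_M},\quad T=\xi^{\alpha_\rho}.$$
Condition 3.2 follows from their assumptions for the powers $\beta_H$ and $2\beta_H$ of the drift function.

With random steps,
$$\bar\gamma_n\kappa_n\le\gamma_np_n^2\,GAKvT+\gamma_n^2p_nA^2v^2 .$$
The two series of [4, Proposition 3.19] dominate these terms.

With deterministic steps, take $\omega_n(r)=C(KT\xi^{\alpha_D}r^{\beta_D}+A^{-1}\xi^{\alpha_\Delta}r^{\beta_\Delta}+r)$. Then
$$\gamma_n\kappa_n\le CG\Bigl[\gamma_n^{1+\beta_D}\xi^{\alpha_D}K^2(AvT)^{1+\beta_D}+\gamma_n^{1+\beta_\Delta}\xi^{\alpha_\Delta}Kv(AvT)^{\beta_\Delta}+\gamma_n^2KT(Av)^2\Bigr].$$
The three series of [4, Proposition 3.17] dominate these terms. (The second series is printed there without the factor $\xi^{\alpha_w}$, which their Condition 3.1(iv) requires. We read it with that factor.) ∎

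Thus the earlier conditions make the numerator in (3.1) bounded. Theorem 3.3 only asks that it be of smaller order than a divergent sum along a subsequence. It also replaces $T^2$ by $T^{1+\beta_D}$, and it does not require a common invariant distribution in the smooth case.

### 3.3. Bounded fields: the exact threshold

Fix the step sizes, a non-decreasing sequence $T_n\ge1$ and an exponent $\beta\in[0,1]$. Write $\|\cdot\|_{\rm tv}$ for the operator norm with $V\equiv1$.

**Condition 3.7.** Condition 2.1 holds with $G_n$ and $1/\delta_n$ bounded, and $|\theta_{i+1}-\theta_i|\le|\theta^*_{i+1}-\theta_i|$. On $\hat\Theta\times\mathsf X$, the field $H$ is bounded and Hölder in $\theta$, uniformly in $x$. For all $n,k\ge0$ and distinct $\theta,\theta'\in\mathcal R_n$,
$$\|P_\theta-P_{\theta'}\|_{\rm tv}\le C|\theta-\theta'|^\beta,\qquad \sup_{\theta\in\mathcal R_n}\|P_\theta^k-\pi_\theta\|_{\rm tv}\le Ce^{-k/(CT_n)} .$$

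The value $\beta=0$ imposes no continuity on the kernels. Define
$$a_*:=\max\Bigl\{\eta_p,\ \frac{\beta\eta}{1+\beta}\Bigr\}<\eta .$$

**Theorem 3.8.**

(i) *Suppose that $T_n=o(n^{a_*})$, or that $\eta<1$ and $\liminf_nT_nn^{-a_*}=0$. Then Condition 3.7 implies stability from every starting point.*

(ii) *If $\liminf_nT_nn^{-a_*}>0$, there is a problem satisfying Condition 3.7 in which $w(\theta_n)\to\infty$ with positive probability from every starting point.*

*In particular, for $\eta<1$, all problems satisfying Condition 3.7 are stable if and only if $\liminf_nT_nn^{-a_*}=0$.*

*Proof.* Part (ii) is proved in Section 5.1. In (i), the hypothesis forces $a_*>0$, so $\eta_p>0$ or $\beta>0$. Hence Condition 3.2 holds with $V\equiv1$ and $q$ large. Condition 3.1 holds with $\omega_i(r)=C(T_ir^\beta+r^{\beta'}+r)$ for some $\beta'\in(0,1]$, and $\kappa_i$ is bounded.

We claim that $\kappa_i\to0$ along any indices with $T_ii^{-a_*}\to0$. If $a_*=\eta_p$, then $p_iT_i\to0$ along them. Otherwise $r_i\le Ci^{a_*-\eta}\to0$ and $T_ir_i^\beta\le CT_ii^{-a_*}\to0$. The claim settles the case $T_n=o(n^{a_*})$.

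Now let $\eta<1$, and let $\epsilon_n:=T_nn^{-a_*}\to0$ along a subsequence. For $\sqrt{\epsilon_n}\,n\le i\le n$, monotonicity gives $T_ii^{-a_*}\le\sqrt{\epsilon_n}$. So $\kappa_i\to0$ uniformly over these indices. The earlier indices carry a fraction $O(\epsilon_n^{(1-\eta)/2})$ of $t_n$. This proves (3.1). ∎

### 3.4. Injective projections

The counterexample in Theorem 3.8 uses the nearest-point projection, which collapses volume. We now consider rules that do not. Let $|\mathcal R|$ denote Lebesgue measure, and put $\mu(\mathrm d\theta,\mathrm dx):=\mathrm d\theta\,\pi_\theta(\mathrm dx)$.

**Condition 3.9.** The space $\mathsf X$ is standard Borel, $p_i\equiv1$ and $\eta\in(1/2,1]$. There are $V\ge1$ and non-decreasing sequences $T_n,\xi_n\ge1$, with $\xi_n=n^{o(1)}$, such that the following hold for $\theta,\theta'\in\mathcal R_n$ and $x\in\mathsf X$.

(i) $|\mathcal R_0|>0$, and $G_n$, $1/\delta_n$ and $\log|\mathcal R_n|$ are at most $\xi_n$.

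(ii) $|H(\theta,x)|\le\xi_nV(x)$ and $|H(\theta,x)-H(\theta',x)|\le\bigl(\xi_n\wedge(2\gamma_{n+1})^{-1}\bigr)|\theta-\theta'|$.

(iii) The $\pi_\theta$ have jointly measurable positive densities $k(\theta,x)$ with respect to one $\sigma$-finite measure, and $|\log k(\theta,x)-\log k(\theta',x)|\le\xi_n|\theta-\theta'|$.

(iv) $\pi_\theta(V^2)\le\xi_n$, and $\mathbb E[V^3(X_n)\mid\mathcal F_0]\le\xi_nV^3(X_0)$ from every starting point. For $\theta\in\mathcal K$, $P_\theta V^2\le\lambda V^2+b$ with constants $\lambda\in[0,1)$ and $b<\infty$.

(v) $\|P_\theta f\|_{L^2(\pi_\theta)}\le(1-1/T_n)\|f\|_{L^2(\pi_\theta)}$ whenever $\pi_\theta(f)=0$.

(vi) $\theta^{\rm proj}_{n+1}=\Pi_n(\theta_n)$ for a measurable map $\Pi_n:\mathcal R_n\to\mathcal R_n$ with
$$|\Pi_n\theta-\Pi_n\theta'|\ge|\theta-\theta'|/2,\qquad |\Pi_n\theta-\theta|\le\xi_n .$$
Whenever a projection occurs, $w(\theta^{\rm proj}_{n+1})\le w(\theta^*_{n+1})-1/\xi_n$.

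**Remark 3.10.** Item (iii) is trivial for a common invariant distribution. Every reversible geometrically ergodic kernel has a gap as in (v) [17]. If $w=(1+|\theta|^2)^{1/2}$ and the $\mathcal R_n$ are centred balls of radii $\varrho_n\ge2$, then (vi) holds for $\Pi_n\theta=(1-\epsilon/\varrho_n)\theta$ with any fixed $\epsilon\in(0,1]$. This rule rejects the update and shrinks the parameter slightly. It does not reset the chain.

**Theorem 3.11.** *Assume Conditions 2.1 and 3.9, and let $T_n=O(n^a)$ with $0\le a<\eta$. Then the algorithm is stable from $\mu$-almost every starting point in $\mathcal R_0\times\mathsf X$. The statement fails for $a=\eta<1$, and for every $a>\eta=1$.*

*Proof.* The counterexamples are in Section 5.2. For stability, it suffices to start from $\mu$ conditioned on $(\mathcal R_0\cap\mathcal W_N)\times\{V\le N\}$, for each large integer $N$. We verify Condition 2.3, taking each $B_n$ to be the sure event and using Lemma 3.12 below.

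Apply the lemma with $O_j=\Theta$. It gives $\Lambda_i\le i^{o(1)}(\sqrt{T_iD_i}+\gamma_i)$. By the Cauchy–Schwarz inequality,
$$\sum_{m\le i<2m}\gamma_i\Lambda_i\le m^{1-\eta-(\eta-a)/2+o(1)} .$$
If $\eta=1$, these bounds are summable over dyadic $m$. If $\eta<1$, their sum over dyadic $m\le n$ is negligible compared with $\sum_{i\le n}\gamma_i\delta_i\ge n^{1-\eta-o(1)}$. This proves Condition 2.3(i).

For (ii), take $\varphi=\varphi_{M,M'}$. Apply the lemma with $O_j=\Theta$ for $j<n$, $O_n=\mathcal W_M$, and $O_j=\mathcal W_{M'}$ for $j>n$. For $i\ge n$ we have $\theta_i\in\mathcal K$ on $E_i$. Put
$$y_i:=\mathbb E[\psi'(w(\theta_i));E_i],\qquad z_i:=\mathbb E[\psi'(w(\theta_i))V^2(X_{i+1});E_i].$$
Then $y_i\le z_i$ and $z_n=0$. Since $(\psi')^2\le\psi'$, Taylor's formula and Lemma 3.12(ii) give
$$\mathbb E[\varphi(\theta_{i+1})-\varphi(\theta_i);E_i]\le\gamma_{i+1}\bigl(-\delta_{i_0}y_i+C\sqrt{D_iz_i}\bigr)+i^{-2\eta+o(1)}.\tag{3.8}$$

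On $E_i$ we have $\psi'(w(\theta_{i+1}))\le\psi'(w(\theta_i))+C\gamma_{i+1}V(X_{i+1})$. Condition 3.9(iv) therefore gives $z_{i+1}\le\lambda z_i+by_{i+1}+i^{-\eta+o(1)}$. Uniformly in $m$,
$$\sum_{i=n}^m\gamma_{i+1}z_i\le C\sum_{i=n}^m\gamma_{i+1}y_i+n^{1-2\eta+o(1)} .$$

Sum (3.8), using $\sqrt{Dz}\le\epsilon z+D/\epsilon$ with $\epsilon$ small enough for the drift to absorb the terms in $z_i$. Since $\varphi$ vanishes on $\mathcal W_M$, we obtain
$$\psi(M')\,\mathbb P\Bigl(\theta_n\in\mathcal W_M,\ \sup_{i>n}w(\theta_i)>M'\Bigr)\le C\sum_{i\ge n}\gamma_{i+1}D_i+n^{1-2\eta+o(1)} .$$
By Lemma 3.12(i) on dyadic blocks, the right side is at most $n^{1-2\eta+o(1)}$, which tends to zero. ∎

**Lemma 3.12.** *Assume Conditions 2.1 and 3.9, and take the initial law used above. Let $O_1,O_2,\dots$ be Borel subsets of $\Theta$, and put $E_i:=\{\theta_j\in O_j\text{ for }1\le j\le i\}$. There are numbers $D_i\ge0$ such that*

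(i) *$\sum_{i<m}D_i\le m^{1-\eta+o(1)}$, uniformly in $(O_j)$;*

(ii) *if $\theta_i\in\mathcal R_j$ on $E_i$, and $(e_\theta)$ is a measurable family with $\pi_\theta(e_\theta)=0$, then*
$$\bigl|\mathbb E[e_{\theta_i}(X_{i+1});E_i]\bigr|^2\le2T_jD_i\,\mathbb E\bigl[e_{\theta_i}^2(X_{i+1})+\pi_{\theta_i}(e_{\theta_i}^2);E_i\bigr],$$
*provided the last expectation is finite.*

*Proof.* For a sub-probability measure $\nu=f\mu$ of mass $|\nu|$, put $S(\nu):=\int f\log f\,\mathrm d\mu$. This functional is additive over measures with disjoint supports. We use three further facts.

(a) If $\nu$ lives on $\mathcal R_m\times\mathsf X$, Jensen's inequality gives $S(\nu)\ge|\nu|\log(|\nu|/|\mathcal R_m|)$.

(b) For $0<\alpha<1$, convexity gives
$$S(\nu+\nu')\le S(\nu)+S(\nu')-|\nu|\log(1-\alpha)-|\nu'|\log\alpha .$$

(c) Let $\Psi(\theta,x)=(\Psi_x\theta,x)$ be a measurable map between subsets of $\mathcal R_m\times\mathsf X$ with $|\Psi_x\theta-\Psi_x\theta'|\ge c|\theta-\theta'|$. Then
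$$S(\Psi\nu)\le S(\nu)+\int\bigl[d\log(1/c)+\xi_m|\Psi_x\theta-\theta|\bigr]\,\mathrm d\nu .$$
Indeed, $\Psi_x^{-1}$ is $1/c$-Lipschitz. The density of $\Psi\nu$ at $\Psi(\theta,x)$ is therefore at most $c^{-d}f(\theta,x)k(\theta,x)/k(\Psi_x\theta,x)$.

Let $\nu_i$ and $\nu_i'$ be the laws of $(\theta_i,X_i)$ and $(\theta_i,X_{i+1})$, both restricted to $E_i$. Put $D_i:=S(\nu_i)-S(\nu_i')$. The Markov move preserves $\mu$, so $D_i\ge0$. The estimates below show by induction that all these measures have densities and finite entropy.

*Part (i).* Split $\nu_i'$ according to whether a projection occurs. The two parts have disjoint supports. Apply (c) to $\theta\mapsto\theta+\gamma_{i+1}H(\theta,x)$ on the accepted part and to $\Pi_i$ on the other. Merge the images by (b) with $\alpha=1/(i+2)$. Finally, split the result into $\nu_{i+1}$ and the part $\nu_{i+1}^\dagger$ on which $\theta_{i+1}\notin O_{i+1}$. Let $J_i$ be the probability of a projection at time $i+1$. By Condition 3.9,
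$$S(\nu_{i+1})+S(\nu_{i+1}^\dagger)\le S(\nu_i)-D_i+i^{o(1)}(\gamma_{i+1}+J_i)+\log\frac{i+2}{i+1}.$$
The masses of $\nu_1^\dagger,\dots,\nu_m^\dagger,\nu_m$ add up to one. By (a), their entropies add up to at least $-\log((m+1)|\mathcal R_m|)$. Moreover, Condition 3.9(vi) gives
$$\mathbb Ew(\theta_{i+1})\le\mathbb Ew(\theta_i)+i^{o(1)}\gamma_{i+1}-J_i/\xi_i ,$$
so $\sum_{i<m}J_i\le m^{1-\eta+o(1)}$. Summing the entropy inequality proves (i).

*Part (ii).* Let $f$ and $g$ be the densities of $\nu_i$ and $\nu_i'$, and let $\mathsf m:=\mathrm d\theta\,\pi_\theta(\mathrm dx)P_\theta(x,\mathrm dy)$. The two measures have equal mass, and $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$. Hence
$$D_i=\int f(\theta,x)\log\frac{f(\theta,x)}{g(\theta,y)}\,\mathrm d\mathsf m\ge\int\Bigl(\sqrt{f(\theta,x)}-\sqrt{g(\theta,y)}\Bigr)^2\mathrm d\mathsf m .$$
Replacing $\sqrt f$ by the conditional mean $P_\theta\sqrt g$ can only decrease the last integral. By Condition 3.9(v),
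$$D_i\ge\int\bigl[\operatorname{Var}_{\pi_\theta}(\sqrt g)-\operatorname{Var}_{\pi_\theta}(P_\theta\sqrt g)\bigr]\mathrm d\theta\ge\frac1{T_j}\int\operatorname{Var}_{\pi_\theta}(\sqrt g)\,\mathrm d\theta .$$
With $m_\theta:=\pi_\theta(\sqrt g)$, the expectation to be bounded equals $\int e\,(\sqrt g-m_\theta)(\sqrt g+m_\theta)\,\mathrm d\mu$. Apply the Cauchy–Schwarz inequality and use $m_\theta^2\le\pi_\theta(g)$. ∎

## 4. Convergence

If Condition 2.1 holds for every small $M_0>0$, both stability theorems give $w(\theta_n)\to0$. More generally, Theorem 3.3 leads to convergence without any further condition on the noise. The argument is the usual one; compare [2].

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.3. Suppose that $\mathcal W_{M_1}$ is a compact subset of $\hat\Theta$ and that $h$ is continuous on it. Let $\hat w\in C^1(\Theta)$ satisfy $\langle\nabla\hat w,h\rangle\le0$ on $\mathcal K$, and put $\mathcal L:=\{\theta\in\mathcal K:\langle\nabla\hat w(\theta),h(\theta)\rangle=0\}$. If $\hat w(\mathcal L)$ has empty interior, then almost surely there are finitely many projections and $\operatorname{dist}(\theta_n,\mathcal L)\to0$.*

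*Proof.* Fix a $V$-regular family and $\varepsilon_0>0$. By (2.1) and Proposition 3.5, almost surely (3.6) holds for all large $l$ and all $m>l$. In particular, $\theta^*_{i+1}-\theta_i\to0$. So eventually $\theta_{i+1}^*\in\mathcal W_{M_1}\subset\mathcal R_{i_0}$, and the projections stop.

Apply this to $f_\theta=V$ and to $f_\theta=\langle\nabla\hat w(\theta),H(\theta,\cdot)\rangle$. As $l\to\infty$, uniformly in $m>l$,
$$|\theta_m-\theta_l|\le C(t_m-t_l)+o(1),$$
$$\hat w(\theta_m)-\hat w(\theta_l)=\sum_{i=l}^{m-1}\bar\gamma_{i+1}\langle\nabla\hat w,h\rangle(\theta_i)+o(1)(1+t_m-t_l).$$
As in (3.7), $\hat w(\theta_n)$ makes only finitely many upcrossings of any closed interval disjoint from $\hat w(\mathcal L)$. This set is compact and nowhere dense, so $\hat w(\theta_n)$ converges. If $\theta_n$ had a limit point outside $\mathcal L$, the two estimates would give a fixed decrease of $\hat w$ over arbitrarily late time intervals. That contradicts convergence. ∎

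## 5. Examples: sharpness with two-state chains

In both examples $\mathsf X=\{0,1\}$, and $P_\theta$ changes state with probability $\alpha(\theta)\in(0,1/2]$. The kernels are reversible with respect to the uniform distribution, and their second eigenvalue is $1-2\alpha(\theta)$. Chains of this kind also underlie the examples in [19] and [3, Section 1]. We write $\theta=(s,u)$, $\Delta Y:=Y_{i+1}-Y_i$ and $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$. The symbols $\gamma,\bar\gamma,\Gamma$ without an index refer to time $i+1$.

### 5.1. Proof of Theorem 3.8(ii)

Let $\Theta=\mathbb R^2$ and
$$H(\theta,0)=(1,-4),\qquad H(\theta,1)=(-2,1),\qquad\text{so that}\quad h=(-\tfrac12,-\tfrac32).$$
Choose $c_0>0$ with $c_0/i\le\bar\gamma_i/4$ for all $i\ge1$. Use the Euclidean projection onto
$$\mathcal R_n=[0,\bar s_n]\times[0,1],\qquad \bar s_n:=1+c_0\log(n+1).$$
Here $\hat\Theta$ is a proper subset of $\Theta$, as [4] permits. For a constant $\epsilon\in(0,1/6]$ chosen below, let
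$$\alpha(\theta)=\alpha_0(s)+\alpha_1(u),\qquad \alpha_0(s):=\epsilon e^{-a_*s/c_0},\qquad \alpha_1(u):=\tfrac16u^\beta\,\mathbb I\{u>0\}.$$
On $\mathcal R_n$ we have $c(n+1)^{-a_*}\le\alpha\le1/3$. Condition 3.7 therefore holds with $w=(1+|\theta|^2)^{1/2}$, $M_0=2$ and $M_1=3$.

We show that the chain spends most of its time in state $0$, so that $s_n$ follows $\bar s_n$. Put $L_i:=c_1(i+1)^{a_*-\eta}$. By the definition of $a_*$, we can choose $c_1$ so that
$$L_i\ge\gamma_{i+1},\qquad L_i\alpha_1(L_i)\ge\bar\gamma_{i+1}.$$
From now on, $i$ is large enough that $L_i\le1/10$ and $\bar s_i>9$. With the convention $1/0=\infty$, define
$$g_i(u):=\min\Bigl\{\frac{\bar\gamma_{i+1}}{\alpha_1(u)},\ (3L_i-u)\vee L_i\Bigr\},$$
$$\Phi_i:=u_i+4\gamma_{i+1}\mathbb I\{u_i+X_i>0\}+2X_ig_i(u_i).$$
The function $g_i(u)$ is non-increasing in both $i$ and $u$, and $0\le\Phi_i\le2$.

*Step 1: a drift inequality.* We claim that
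$$\mathbb E_i[\Delta\Phi+\Gamma X_{i+1}]\le12\,\alpha_0(s_i)L_i.\tag{5.1}$$
Write $u=u_i$ and $\tilde g:=\bar\gamma+\mathbb E_ig_i((u+\Gamma)\wedge1)$. Since $\tilde g\le\bar\gamma+g_i(u)$, we have $\tilde g\le4L_i$ and $\alpha_1\tilde g\le7\bar\gamma/6$. We also have
$$(1-\alpha_1)\tilde g\le g_i(u).$$
If the first entry attains the minimum in $g_i(u)$, this follows from $(1-\alpha_1)(1+1/\alpha_1)\le1/\alpha_1$. Otherwise $u<L_i$, so $g_i(u+\Gamma)\le3L_i-u-\Gamma$ and $\tilde g\le3L_i-u=g_i(u)$.

Consider the conditional mean of $\Phi_{i+1}+\Gamma X_{i+1}$. Given $X_{i+1}=1$, it is at most $u+4\gamma+2\tilde g$. Given $X_{i+1}=0$, it is at most $u+4\gamma-4\bar\gamma$, because a non-zero step makes $\Phi_{i+1}\le u$. It is zero if $X_{i+1}=0$ and $u=0$. The left side of (5.1) is therefore at most
$$\begin{cases}2(1-\alpha)\tilde g-2g_i(u)\le0,& X_i=1,\\ 2\alpha\tilde g-4(1-\alpha)\bar\gamma\le2\alpha_0\tilde g,& X_i=0,\ u>0,\\ \alpha_0(4\gamma+2\tilde g),& X_i=0,\ u=0.\end{cases}$$
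This proves (5.1).

*Step 2: the distance to $\bar s_i$.* Put $Z_i:=\bar s_i-s_i+3\Phi_i$. Then $|\Delta Z|\le CL_i$. On $\{Z_i\le8\}$,
$$\alpha_0(s_i)L_i\le\epsilon c_1e^{7a_*/c_0}(i+1)^{-\eta}.$$
Fix $\epsilon$ so that this is at most $\bar\gamma_{i+1}/144$.

If $7<Z_i\le8$, the coordinate $s$ is not projected, so $\Delta s=\Gamma(1-3X_{i+1})$. By (5.1),
$$\mathbb E_i\Delta Z\le\bar\gamma/4-\bar\gamma+36\alpha_0L_i\le-\bar\gamma/2.\tag{5.2}$$
The monotonicity of $g$ also gives
$$\Delta\Phi\le\Gamma+\mathbb I\{X_i=0,X_{i+1}=1\}\bigl(2g_i(u)+4\gamma\,\mathbb I\{u=0\}\bigr).$$
Hence, on the same event,
$$\mathbb E_i(\Delta Z)_+\le C\bar\gamma.\tag{5.3}$$

*Step 3: escape.* Choose an integer $k\ge2$ with $\sum_iL_i^k<\infty$, and put $Y_i:=(Z_i-7)_+^k$. Suppose that $7+C'L_i\le Z_i\le8$. The mean value theorem gives $\Delta Y=k(Z_i-7)^{k-1}\chi\,\Delta Z$, where $|\chi-1|\le\epsilon'$ and $\epsilon'\to0$ as $C'\to\infty$. Now
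$$\chi\,\Delta Z\le(1-\epsilon')\Delta Z+2\epsilon'(\Delta Z)_+ .$$
So (5.2) and (5.3) give $\mathbb E_i\Delta Y\le0$ for a large fixed $C'$. If instead $Z_i<7+C'L_i$, then $\Delta Y\le CL_i^k$. Optional stopping gives, on $\{Z_n\le7\}$,
$$\mathbb P\Bigl(\sup_{i\ge n}Z_i>8\Bigm|\mathcal F_n\Bigr)\le C\sum_{i\ge n}L_i^k,$$
which is less than one for large $n$.

With positive probability, $X_i=0$ and $\Gamma_i=\gamma_i$ for all $1\le i\le n$. For large $n$ this forces $s_n=\bar s_n$, and hence $Z_n\le6$. Thus, with positive probability, $s_i\ge\bar s_i-8$ for all $i\ge n$, and $w(\theta_i)\to\infty$. ∎

### 5.2. The counterexamples in Theorem 3.11

Let $\Theta=\mathbb R\times[0,1]$, $p_i\equiv1$, $c_\gamma\le1/2$, $w=(1+s^2)^{1/2}$ and
$$H(\theta,x)=\bigl(1-2x-\tfrac12\tanh s,\ x-u\bigr).$$
Take $\mathcal R_n=[-\bar s_n,\bar s_n]\times[0,1]$, where $\bar s_0=1$ and $\bar s_{n+1}=\bar s_n+\gamma_{n+1}(1-\frac12\tanh\bar s_n)$. No projection ever occurs, so we may take $\Pi_n$ to be the identity. Since $\sum_n\gamma_{n+1}e^{-t_n}<\infty$, we have $\bar s_n=t_n/2+O(1)$. For both choices of $\alpha$ below, Conditions 2.1 and 3.9 hold with $V\equiv1$. As long as $X_1=\cdots=X_n=0$, we have $s_n\ge t_n/2-1$.

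*The case $a>\eta=1$.* Take $\alpha(\theta)=\frac12e^{-2a|s|/c_\gamma}$, so that $T_n=O(n^a)$. Along the path $X_1=X_2=\cdots=0$, the switching probabilities are $O(n^{-a})$ and hence summable. This path has positive probability, and $s_n\to\infty$ along it. This is the mechanism of [19].

*The case $a=\eta<1$.* For a small $\epsilon>0$, take
$$\alpha(\theta)=\epsilon(\epsilon+u)(1+|s|)^{-\eta/(1-\eta)},$$
so that $T_n=O(n^\eta)$. While $s_i\ge t_i/4$, the last factor lies in $[c_2\gamma,c_3\gamma]$, where $c_2,c_3>0$ do not depend on $\epsilon$. Put $z_i:=|X_i-u_i|$. Considering the two values of $X_i$ gives
$$\mathbb E_i\Delta z\le\gamma(2\epsilon c_3-z_i),\qquad \epsilon^{-1}\mathbb E_i\Delta X\le\gamma\bigl(c_3(\epsilon+z_i)-c_2X_i\bigr),$$
$$\mathbb E_i\Delta s\ge\gamma\bigl(\tfrac12-2X_i-4\epsilon\bigr).$$
For small $\epsilon$, the process $Z_i:=s_i-2(X_i/\epsilon+c_3z_i)/c_2$ therefore satisfies $\mathbb E_i\Delta Z\ge\gamma/3$ and $\mathbb E_i(\Delta Z)^2\le C\gamma$.

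Condition on $X_1=\cdots=X_n=0$, and stop when $s_i<t_i/4$. Since $\sum_i\gamma_i/t_i^2<\infty$, the Hájek–Rényi inequality shows that the martingale part of $Z_i-Z_n$ stays within $t_i/24$ of zero for all $i\ge n$, with probability tending to one. On that event, $s_i\ge Z_i\ge7t_i/24-C$ up to and including the stopping time. For large $n$ the stopping time is then infinite, and $s_i\to\infty$. ∎

## Appendix A: Perturbation of centred kernels

The following telescoping bound is standard; see [2]. We record its constants.

**Lemma A.1.** *Let $N_k:=P^k-\pi$ and $N_k':=(P')^k-\pi'$, where $\pi$ and $\pi'$ are the invariant distributions. Suppose that both have $V$-norm at most $Ke^{-k/T}$ for all $k\ge0$, with $K,T\ge1$. Then, with $C$ depending only on $V$,*
$$\|N_k-N_k'\|_V\le CK^2(k+T)e^{-k/T}\|P-P'\|_V .$$

*Proof.* Since $P-P'$ annihilates constants,
$$P^k-(P')^k=\sum_{j<k}P^{k-1-j}(P-P')N_j',\qquad \pi-\pi'=\sum_{j\ge0}\pi(P-P')N_j' .$$
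Subtracting,
$$N_k-N_k'=\sum_{j<k}N_{k-1-j}(P-P')N_j'-\sum_{j\ge k}\pi(P-P')N_j' .$$
The hypothesis with $k=0$ gives $\pi(V)\le2K\inf V$. Taking norms completes the proof. ∎

## Appendix B: Averaging on a fixed level set

*Proof of Proposition 3.5.* We condition on $\mathcal F_n$ and work on $B_n\cap\{\theta_n\in\mathcal K\}$. Every $o(1)$ below is deterministic. For $\theta\in\mathcal K$ and $W\in\{V,V^2,V^q\}$, Condition 3.2 and Jensen's inequality give $\pi_\theta(W)\le C$ and $P_\theta W\le CW$.

For $\varepsilon\in(0,1)$, let $\sigma$ be the first $i>n$ with $\theta_i\notin\mathcal K$ or $\Gamma_iV(X_i)>\varepsilon$. Put $\vartheta_i:=\theta_i$ for $i<\sigma$ and $\vartheta_\sigma:=\theta_{\sigma-1}$. For $n\le i<\sigma$, we have $|\vartheta_{i+1}-\vartheta_i|\le C\varepsilon$, and $\vartheta_{i+1}=\vartheta_i$ if $\Gamma_{i+1}=0$. Consequently, for $W\in\{V,V^q\}$, any $W$-regular family $(u_\theta)$ satisfies
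$$\mathbb E\bigl[|u_{\vartheta_{i+1}}-u_{\vartheta_i}|(X_{i+1})\bigm|\mathcal F_i\bigr]\le\chi W(X_i)\qquad(n\le i<\sigma).\tag{B.1}$$
Here $\chi$ can be made arbitrarily small by taking $\varepsilon$ small and then $n$ large. This uses $p_i\to0$ when $\eta_p>0$, and uniform continuity when $\eta_p=0$.

*Step 1: moments.* Choose $k$ with $P_\theta^kV^q\le V^q/2+C$ on $\mathcal K$. The family $Q_\theta:=\sum_{j<k}P_\theta^jV^q$ is $V^q$-regular and satisfies $P_\theta Q_\theta\le Q_\theta-V^q/2+C$. By (B.1) with $\chi\le1/4$, on $\{i<\sigma\}$,
$$\mathbb E[Q_{\vartheta_{i+1}}(X_{i+1})\mid\mathcal F_i]\le Q_{\vartheta_i}(X_i)-V^q(X_i)/4+C .$$
Multiply by the non-increasing weights $c_i:=p_i\gamma_i^{1+q/2}$ and sum. Since $c_nV^q(X_n)\le\gamma_n$,
$$\sum_{i\ge n}c_i\,\mathbb E[V^q(X_i);i<\sigma]\le C\Bigl(\gamma_n+\sum_{i\ge n}c_i\Bigr)=o(1).\tag{B.2}$$
We have $\mathbb E(\Gamma_i+\bar\gamma_i)^q\le Cc_i$. Markov's inequality and (B.2) show that, with probability $1-o(1)$,
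$$(\Gamma_i+\bar\gamma_i)V(X_i)\le\varepsilon\qquad(n<i\le\sigma).\tag{B.3}$$
On this event $\sigma=\sigma_n$. For large $n$ we also have $\bar\gamma_nV(X_n)\le\sqrt{\gamma_n}\le\varepsilon$.

*Step 2: martingales.* Let $\zeta_{i+1}$ be $\mathcal F_{i+1}$-measurable, with
$$|\zeta_{i+1}|\le C(\Gamma_{i+1}+\bar\gamma_{i+1})V(X_{i+1})\mathbb I\{i<\sigma\},$$
and put $d_{i+1}:=\zeta_{i+1}-\mathbb E[\zeta_{i+1}\mid\mathcal F_i]$. As in [5, Proposition 4.2], cut time into consecutive windows on which $\sum\bar\gamma_{i+1}\in[1,2]$. On each window, the Burkholder–Rosenthal inequality [8] states that
$$\mathbb E\max_j\Bigl|\sum_{i\le j}d_{i+1}\Bigr|^q\le C_q\Bigl\{\mathbb E\Bigl(\sum_i\mathbb E[d_{i+1}^2\mid\mathcal F_i]\Bigr)^{q/2}+\sum_i\mathbb E|d_{i+1}|^q\Bigr\}.$$
Here $\mathbb E[d_{i+1}^2\mid\mathcal F_i]\le C\bar\gamma_{i+1}\gamma_{i+1}V^2(X_i)\mathbb I\{i<\sigma\}$. By Hölder's inequality, the right side is at most $C\sum_ic_i\mathbb E[V^q(X_i);i<\sigma]$, the sum running over the window. Sum over the windows and use (B.2). With probability $1-o(1)$,
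$$\Bigl|\sum_{i=l}^{m-1}d_{i+1}\Bigr|\le\varepsilon(1+t_m-t_l)\qquad\text{for all }n\le l<m.\tag{B.4}$$

*Step 3: the Poisson equation.* By Lemma A.1, the family $u_\theta:=\sum_{k\ge1}(P_\theta^k-\pi_\theta)f_\theta$ is $V$-regular. It satisfies $P_\theta(f_\theta+u_\theta)=\pi_\theta(f_\theta)+u_\theta$. Let $\Gamma^\circ$ denote either $\Gamma$ or $\bar\gamma$. For $i<\sigma$, take
$$\zeta_{i+1}:=\Gamma^\circ_{i+1}f_{\theta_i}(X_{i+1})+\bar\gamma_{i+1}u_{\vartheta_{i+1}}(X_{i+1}),$$
and set $\zeta_{i+1}:=0$ otherwise. By (B.1), on $\{i<\sigma\}$,
$$\mathbb E[\zeta_{i+1}\mid\mathcal F_i]=\bar\gamma_{i+1}\bigl[\pi_{\theta_i}(f_{\theta_i})+u_{\vartheta_i}(X_i)+O(\chi V(X_i))\bigr].$$

Fix $n\le l<m\le\sigma$, and write $\tau:=1+t_m-t_l$ and $\Sigma:=\sum_{i=l}^{m-1}\bar\gamma_{i+1}V(X_i)$. Sum the terms in $u$ by parts. The boundary terms are controlled by (B.3), and $|\bar\gamma_{i+1}-\bar\gamma_i|\le C\bar\gamma_{i+1}/n$. Together with (B.4), this gives
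$$\Bigl|\sum_{i=l}^{m-1}\bigl[\Gamma^\circ_{i+1}f_{\theta_i}(X_{i+1})-\bar\gamma_{i+1}\pi_{\theta_i}(f_{\theta_i})\bigr]\Bigr|\le C\varepsilon\tau+C(\chi+1/n)\Sigma.\tag{B.5}$$

We use (B.5) three times. With $f_\theta=V$ and $\Gamma^\circ=\bar\gamma$, it gives
$$\Sigma\le\varepsilon+\sum_{i=l}^{m-1}\bar\gamma_{i+1}V(X_{i+1})\le C\tau+C(\chi+1/n)\Sigma .$$
Thus $\Sigma\le C\tau$ for small $\chi$ and large $n$. With $f_\theta=V$ and $\Gamma^\circ=\Gamma$, it gives $\sum_{i=l}^{m-1}\Gamma_{i+1}V(X_{i+1})\le C\tau$. By (B.3), the second sum in (3.6) is then at most $C\varepsilon\tau$. With the given family and $\Gamma^\circ=\Gamma$, it bounds the first term in (3.6) by $C(\varepsilon+\chi+1/n)\tau$.

These constants do not depend on $\varepsilon$ or $\chi$. Taking $\varepsilon$ small and then $n$ large proves the proposition. ∎
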